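# The Width of Bayes-Assisted Confidence Sequences: A Sharp Trade-off with Log-Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayes-assisted confidence sequences for a bounded mean derive the bets against all candidate means from one predictive distribution. Consistent predictives are known to be asymptotically log-optimal. We ask which predictive gives the narrowest confidence sequence, and show that, except for binary data, it is not a consistent one. For almost every data distribution, with mean $\mu^*$ and variance $\sigma^2$, log-optimality forces a half-width of at least $\sigma\sqrt{\log n/n}$ to first order. The best possible half-width is smaller by the factor $\sigma/\sqrt{2\mu^*(1-\mu^*)-\sigma^2}$, and is attained by a Bernoulli predictive, even for continuous data. We determine the exact frontier between these extremes. For example, giving up 1% of the local log-growth rate can shorten the intervals by 9.5%. The lower bound holds almost surely, covers running intersections, and assumes nothing about the predictive. The frontier is attained by moving part of the mass of a standard predictive to the endpoints.

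## 1 Introduction

An analyst who monitors an experiment and stops once its outcome is known precisely enough needs error bars that hold at all times. For i.i.d. observations in $[0,1]$ with law $P$ and mean $\mu^*$, this means a *confidence sequence* $(C_{\alpha,n})_{n\ge1}$, with
$$P(\mu^*\in C_{\alpha,n}\text{ for all }n\ge1)\ge1-\alpha .$$
The width of the sequence determines how long the analyst waits.

Kilian, Cortinovis and Caron [1] construct such sequences from a working predictive distribution. Against each candidate mean they place the bet with the largest predictive log-growth, and they discard the candidate when the accumulated wealth is large. Any predictive gives coverage, and a Wasserstein-consistent one attains the oracle growth rate against every false candidate. This suggests that the predictive should learn $P$.

Growth rates, however, concern a fixed false candidate, whereas the endpoints of the confidence set approach $\mu^*$. A candidate near an endpoint at time $n$ could not be told apart from $\mu^*$ at much earlier times. During that period the bettor followed estimation noise and lost wealth. An overdispersed predictive bets only a fraction $\eta$ of the usual stake. This multiplies the early loss by $\eta^2$ and the later gain by $\eta(2-\eta)$, so it can lead to earlier rejection. We show that this mechanism determines the best achievable width, however the predictive adapts its mean, variance and shape.

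We make four contributions.

- We prove a lower bound on the width of every predictive-assisted confidence sequence in terms of its growth rate. In particular, the iterated-logarithm rate is out of reach at almost every $P$.
- We show that Wasserstein consistency on average is necessary for log-optimality, and we identify the resulting cost in width.
- We find the exact first-order width of the robust constructions of [1], and show that their confidence sets are eventually intervals.
- We give predictives that attain the lower bound at every level of growth efficiency.

Sections 2 and 3 cover earlier work and notation. Section 4 states the lower bounds, Section 5 gives the matching constructions, and Section 6 evaluates the constants. Section 7 discusses limitations. Proofs are in the appendix.

## 2 Related work

**Width of betting confidence sequences.** Betting confidence sequences, including the empirical plug-in rule GRAPA, are developed in [2]. For unrestricted procedures, lower bounds have the iterated-logarithm order [3, 4]. Mixtures of constant bets attain this order and can be log-optimal at the same time [5, 6]. Expected times to reach a given width are bounded in [7] and determined sharply, for mixtures as $\alpha\to0$, in [8]. These results do not give the width of predictive-assisted sequences, for which we obtain a lower bound of larger order with its exact constant.

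**Plug-in and fractional betting.** Growth rates of Bayesian plug-in strategies are studied in [1, 9]. Wang, Agrawal and Ramdas [10] show that GRAPA and the Krichevsky–Trofimov bettor lose all their wealth under the null. The speed of this loss is one ingredient of our upper bound. The factor $\eta(2-\eta)$ is classical in fractional Kelly betting, where caution is usually motivated by risk [11]. Ratios of true to modelled variance also govern the redundancy of plug-in codes [12].

**Limits of prediction.** The closest ancestor of our lower bound is Rissanen's theorem that learning a parameter costs $\frac12\log n$ in log-loss at almost every parameter value [13]; see [14] for a related bound on realised losses. It explains the case of binary data and Bernoulli predictives, where the untruncated wealth is a likelihood ratio. In general the predictive variance acts as a data-dependent weight on the errors, so we prove a weighted almost-sure version, using the conjugate priors of [15]. We also use a quadratic strong law of the type in [16], and a Stieltjes-transform identity familiar from kernel families [17].

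## 3 Background on predictive-assisted confidence sequences

Let $X_1,X_2,\ldots$ be i.i.d. from a non-degenerate law $P$ on $[0,1]$, with mean $\mu^*$ and variance $\sigma^2$. Write $\mathcal F_n=\sigma(X_1,\ldots,X_n)$, and let $\bar X_n$ be the sample mean.

**The construction of [1].** Fix $c\in(0,1)$ and let $I_{\mu,c}=[-c/(1-\mu),c/\mu]$. For a law $Q$ on $[0,1]$, set
$$\lambda_Q(\mu)=\arg\max_{\lambda\in I_{\mu,c}}\int\log\{1+\lambda(x-\mu)\}\,Q(dx).$$
The maximiser is unique unless $Q$ is the point mass at $\mu$, in which case we take $0$. A *predictive rule* is any sequence of laws $Q_i$ on $[0,1]$, each a Borel function of $X_1,\ldots,X_{i-1}$. We write $m_i$ and $v_i$ for the mean and variance of $Q_i$, and $\lambda_i=\lambda_{Q_i}$. The log-wealth and confidence set are
$$L_n(\mu)=\sum_{i\le n}\log\{1+\lambda_i(\mu)(X_i-\mu)\},\qquad C_{\alpha,n}=\{\mu\in(0,1):L_n(\mu)\le\log(1/\alpha)\}.$$
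By Ville's inequality, the event $\Omega_\alpha=\{\sup_nL_n(\mu^*)<\log(1/\alpha)\}$ has probability at least $1-\alpha$.

**Growth efficiency.** Let $M(\lambda,\mu)=\mathbb E\log\{1+\lambda(X_1-\mu)\}$ and $M^*(\mu)=M(\lambda_P(\mu),\mu)$. As in [1], the rule is *log-optimal* at $P$ if $n^{-1}\mathbb EL_n(\mu)\to M^*(\mu)$ for all $\mu$. We measure departures from this by the *local efficiency*
$$\mathcal E=\limsup_{\mu\to\mu^*}\ \liminf_{n\to\infty}\frac{L_n(\mu)}{nM^*(\mu)},$$
where $\mu\ne\mu^*$ ranges over the rationals. The martingale strong law gives $\mathcal E\le1$ almost surely.

**Normalised width.** Fix $\alpha\in(0,1)$ and $\gamma\ge0$, and put $\alpha_n=\alpha n^{-\gamma/2}$. The main case is $\gamma=0$, a fixed level. Positive $\gamma$ describes the regime in which the logarithm of the inverse level is comparable to $\log n$. With $|\cdot|$ denoting Lebesgue measure, define
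$$\rho_n=\sigma\sqrt{\frac{\log n}{n}},\qquad R_n=\left(\frac{|C_{\alpha_n,n}|}{2\rho_n}\right)^2 .$$
Define $\bar R_n$ in the same way from the running intersection $\bigcap_{k\le n}C_{\alpha_n,k}$.

**Almost every distribution.** A rule can guess one particular $P$ in advance, so lower bounds must allow exceptions. We say that a statement holds for *almost every $P$* if, for every non-degenerate $P_0$ on $[0,1]$, it holds at the exponential tilt $P_\theta(dx)\propto e^{\theta x}P_0(dx)$ for Lebesgue-almost every $\theta\in\mathbb R$.

## 4 Width and growth of predictive-assisted test martingales

For $\eta\in(0,2)$, define
$$g(\eta)=\eta(2-\eta),\qquad \Phi_\gamma(\eta)=\frac{\eta^2+\gamma}{g(\eta)},$$
and let
$$\eta_{\rm B}=\frac{\sigma^2}{\mu^*(1-\mu^*)},\qquad \zeta_\gamma=\frac{\sqrt{\gamma^2+4\gamma}-\gamma}{2}.$$
The derivative of $\Phi_\gamma$ has the sign of $\eta^2+\gamma\eta-\gamma$. Hence $\Phi_\gamma$ decreases up to $\zeta_\gamma\in[0,1)$ and increases afterwards. Also $\eta_{\rm B}\le1$, with equality only for Bernoulli laws.

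**Theorem 1 (Width–growth frontier).** *Fix any predictive rule, and put $\eta_*=\max\{\eta_{\rm B},\,1-\sqrt{1-\mathcal E}\}$. For almost every $P$, almost surely,*
$$\limsup_{n\to\infty}R_n\ge\Phi_\gamma(\eta_*\vee\zeta_\gamma),\qquad \liminf_{n\to\infty}R_n\ge\eta_*^2+\gamma .$$
*On $\Omega_\alpha$, both bounds also hold for $\bar R_n$.*

Corollary 5 shows that the first bound is sharp. At a fixed level it implies, whatever the growth rate,
$$\limsup_{n\to\infty}\sqrt{\frac n{\log n}}\;|C_{\alpha,n}|\ \ge\ \frac{2\sigma^2}{\sqrt{2\mu^*(1-\mu^*)-\sigma^2}} .\tag{1}$$
The second bound rules out widths $o(\sqrt{\log n/n})$ even along subsequences.

The obstruction comes entirely from sharing one predictive across candidates. If the predictive could depend on $\mu$, every stake $\lambda\in I_{\mu,c}$ would be available, as the optimal bet for the Bernoulli law $\mathrm{Ber}(\mu+\lambda\mu(1-\mu))$.

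The next result concerns log-optimality as defined in [1]. Its first part is a converse to the main theorem there. Let $\mathcal W_1$ be the Wasserstein-1 distance.

**Theorem 2 (The price of log-optimality).** *Fix any predictive rule.*

*(i) The rule is log-optimal at $P$ if and only if $n^{-1}\sum_{i\le n}\mathbb E\,\mathcal W_1(Q_i,P)\to0$.*

*(ii) For almost every $P$, if the rule is log-optimal at $P$, then $P(R_n<1+\gamma-\epsilon)\to0$ for every $\epsilon>0$.*

Unless $P$ is Bernoulli, $\Phi_\gamma(\eta_{\rm B}\vee\zeta_\gamma)<\Phi_\gamma(1)=1+\gamma$. Log-optimality and minimal width are therefore incompatible for every $\gamma$.

## 5 Predictive constructions

### 5.1 Exact width

The results of this section hold at every non-degenerate $P$.

**Theorem 3 (Exact width).** *Suppose that, for a constant $\omega\in[0,1]$, almost surely,*
$$\sqrt i\,(m_i-\bar X_{i-1})\to0,\qquad Q_i\to Q_\infty:=(1-\omega)P+\omega\,\mathrm{Ber}(\mu^*)\ \text{ weakly}.\tag{2}$$
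*Let $\eta=\sigma^2/\mathrm{var}(Q_\infty)$. Then, almost surely, $\mathcal E=g(\eta)$, and for all large $n$ the set $C_{\alpha_n,n}$ is an interval with endpoints*
$$\mu^*\pm\rho_n\Big\{\sqrt{\Phi_\gamma(\eta)}+o(1)\Big\}.$$

### 5.2 Consistent predictives

The mixture Dirichlet-process (MDP) predictive of [1] gives weight $n/(\kappa+n)$ to the empirical distribution and the remainder to a parametric predictive. The BETEL and RETEL predictives are pseudo-posterior mixtures of exponential tilts, recalled in Appendix A.6.

**Proposition 4 (Width of the robust predictives).** *Condition (2) holds with $\omega=0$ for the empirical predictive and every MDP predictive. It also holds with $\omega=0$ for BETEL and two-point RETEL, provided the prior has a density that is continuous and positive at $\mu^*$. For all these rules, $R_n\to1+\gamma$ almost surely.*

These constructions are thus as narrow as log-optimality permits, and the prior does not affect their leading constant.

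### 5.3 Overdispersed predictives

Start from any rule in Proposition 4. For $\eta\in(0,1]$, define
$$Q_i^{\eta}=(1-\omega_i)Q_i+\omega_i\,\mathrm{Ber}(m_i),$$
where $\omega_i$ is the smallest weight that gives variance $\min\{v_i/\eta,\ m_i(1-m_i)\}$. Set $Q_i^0=\mathrm{Ber}(m_i)$. These are predictive rules, so they retain nonasymptotic coverage.

**Corollary 5 (Attainment of the frontier).** *Fix a target efficiency $e\in[0,1]$ and let $\eta=\max\{1-\sqrt{1-e},\,\zeta_\gamma\}$. At every $P$, the rule $(Q_i^\eta)$ almost surely satisfies*
$$\mathcal E\ge e,\qquad R_n\to\Phi_\gamma(\eta\vee\eta_{\rm B}).$$
*For any other rule and almost every $P$, almost surely, $\mathcal E\ge e$ implies $\limsup_nR_n\ge\Phi_\gamma(\eta\vee\eta_{\rm B})$.*

In particular, $\mathrm{Ber}(m_i)$ attains equality in (1). An example is the Beta–Bernoulli update $m_i=(a+\sum_{j<i}X_j)/(a+b+i-1)$, which gives a truncated bettor of Krichevsky–Trofimov type [10]. This bettor is well known; the new statement is its optimality for non-binary data.

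## 6 Examples

At a fixed level, efficiency $e\ge g(\eta_{\rm B})$ permits the limiting width ratio
$$\left(\frac{1-\sqrt{1-e}}{1+\sqrt{1-e}}\right)^{1/2}$$
relative to the best log-optimal rule. The ratio is $0.905$ at $e=0.99$, $0.816$ at $e=0.96$, and $0.577$ at $e=0.75$. Its slope is infinite at $e=1$.

The table gives the smallest limiting ratio, with no constraint on growth, for the synthetic distributions of [1].

| Distribution | $\eta_{\rm B}$ | $\gamma=0$ | $\gamma=1$ |
|---|---|---|---|
| Bernoulli | $1$ | $1$ | $1$ |
| Beta$(0.5,0.5)$ | $1/2$ | $0.577$ | $0.899$ |
| Beta$(1,1)$ | $1/3$ | $0.447$ | $0.899$ |
| $0.25\,$Beta$(5,15)+0.75\,$Beta$(15,5)$ | $5/21$ | $0.368$ | $0.899$ |
| Beta$(10,30)$ | $1/41$ | $0.111$ | $0.899$ |

The last column concerns levels of order $n^{-1/2}$. There, in the four non-Bernoulli cases, the optimal rule inflates the predictive variance by $1/\zeta_1\approx1.618$.

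## 7 Discussion and limitations

Within the predictive-assisted framework, learning the data distribution maximises growth, while overstating its variance minimises width. Theorem 1 and Corollary 5 give the exact exchange between the two.

The results are first-order, and we report no simulations. Informative priors contribute lower-order terms that may dominate at moderate sample sizes, so there is no conflict with the gains observed in [1]. Full overdispersion can also be slow to pay off: the Bernoulli predictive beats a consistent one only when $\gamma(1-\eta_{\rm B})<2\eta_{\rm B}$. Finally, we treat only scalar means. On a general convex support there need not be a most dispersed law with a given mean, and the corresponding frontier remains open.

## References

[1] V. Kilian, S. Cortinovis and F. Caron. Asymptotically log-optimal Bayes-assisted confidence sequences for bounded means. arXiv:2605.07964, 2026.

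[2] I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B*, 86, 2024.

[3] R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 35, 1964.

[4] J. C. Duchi and S. Haque. An information-theoretic lower bound in time-uniform estimation. arXiv:2402.08794, 2024.

[5] F. Orabona and K.-S. Jun. Tight concentrations and confidence sequences from the regret of universal portfolio. *IEEE Trans. Inf. Theory*, 70, 2024.

[6] S. Agrawal and A. Ramdas. Cover meets Robbins while betting on bounded data: $\ln n$ regret and almost sure $\ln\ln n$ regret. arXiv:2604.20172, 2026.

[7] S. Shekhar and A. Ramdas. On the near-optimality of betting confidence sets for bounded means. arXiv:2310.01547, 2023.

[8] F. Orabona. Optimal priors for betting tests with bounded payoffs: an exact expected-time characterization. arXiv:2610.25821, 2026.

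[9] H. Flynn, M. Larsson and A. Ramdas. Asymptotic (in)consistency of the method of mixtures and Bayesian plug-in betting. arXiv:2612.49406, 2027.

[10] H. Wang, S. Agrawal and A. Ramdas. Almost sure null bankruptcy of testing-by-betting strategies. *COLT*, 2026.

[11] L. C. MacLean, W. T. Ziemba and G. Blazenko. Growth versus security in dynamic investment analysis. *Management Science*, 38, 1992.

[12] P. Grünwald and S. de Rooij. Asymptotic log-loss of prequential maximum likelihood codes. *COLT*, 2005.

[13] J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Trans. Inf. Theory*, 30, 1984.

[14] W. Ploberger and P. C. B. Phillips. Empirical limits for time series econometric models. *Econometrica*, 71, 2003.

[15] P. Diaconis and D. Ylvisaker. Conjugate priors for exponential families. *Ann. Statist.*, 7, 1979.

[16] C. Z. Wei. Adaptive prediction by least squares predictors in stochastic regression models with applications to time series. *Ann. Statist.*, 15, 1987.

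[17] W. Bryc. Free exponential families as kernel families. *Demonstratio Math.*, 42, 2009.

## A Proofs

Throughout, $\delta=\mu-\mu^*$ and $d_i=m_i-\mu^*$. Constants $K$ are non-random, may depend on $P$ and $c$, and may change from line to line. Constants $K_\epsilon$ may also depend on $\epsilon$. The constants in almost-sure $O(\cdot)$ statements may be random.

### A.1 The one-step bet

**Lemma 1 (Bounds uniform in the predictive).** *Let $Q$ have mean $m$ and variance $v$. Put $u=m-\mu$ and $\lambda=\lambda_Q(\mu)$.*

*(a) If $u=0$, then $\lambda=0$. Otherwise $\lambda=u/\tilde v$, where $\tilde v>0$ and $|\tilde v-v|\le2|u|/c$.*

*(b) There is a compact neighbourhood $U\subset(0,1)$ of $\mu^*$ such that, for all $Q$ and all $\mu,\mu'\in U$,*
$$(v+u^2)\,|\lambda_Q(\mu)-\lambda_Q(\mu')|\le K|\mu-\mu'|.$$

*(c) If $u>0$, then $\lambda\ge\min(c,u)/\mu$.*

*Proof.* Let $Y=X-\mu$ with $X\sim Q$, so that $\mathbb EY^2=v+u^2$.

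(a) The concave objective has derivative $u-\lambda T$, where $T=\mathbb E[Y^2/(1+\lambda Y)]$. The derivative at zero is $u$, so the maximiser has the sign of $u$. If $u\ne0$, optimality gives $T\le\tilde v:=u/\lambda$, with equality at an interior maximiser. Since $|Y|\le1$,
$$|v+u^2-T|=\big|\lambda\,\mathbb E[Y^3/(1+\lambda Y)]\big|\le|\lambda|T\le|u|.$$
This settles the interior case. At an endpoint $|\lambda|\ge c$, so $\tilde v\le|u|/c$ and $v\le T+|u|\le2|u|/c$.

(b) For small $U$, there is a compact interval $I'\supset\bigcup_{\mu\in U}I_{\mu,c}$ such that $1+\lambda(x-\mu)\ge(1-c)/2$ for $(\lambda,\mu,x)\in I'\times U\times[0,1]$. On $I'$, the second derivative of the objective is at most $-(v+u^2)/K$, and its first derivative is $K$-Lipschitz in $\mu$. Adding the first-order optimality inequalities at $\mu$ and $\mu'$ proves the bound for the maximisers over $I'$. The bet $\lambda_Q(\mu)$ is the projection of that maximiser onto $I_{\mu,c}$, whose endpoints are Lipschitz on $U$.

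(c) For $\lambda\ge0$, the map $x\mapsto(x-\mu)/\{1+\lambda(x-\mu)\}$ is concave. The derivative of the objective is therefore at least its value under $\mathrm{Ber}(m)$, which has the sign of $u-\lambda\mu(1-\mu)$. ∎

If $Q$ has mean $\mu^*$ and variance $\sigma^2/\eta$, part (a) and a Taylor expansion give, as $\delta\to0$,
$$M(\lambda_Q(\mu),\mu)=\{g(\eta)+o(1)\}\frac{\delta^2}{2\sigma^2}.\qquad\text{In particular,}\quad M^*(\mu)\sim\frac{\delta^2}{2\sigma^2}.\tag{3}$$

### A.2 A weighted prediction bound

**Lemma 2 (Unavoidable estimation error).** *Let $m_i,w_i\in[0,1]$ be Borel functions of $X_1,\ldots,X_{i-1}$ that do not depend on $P$. For almost every $P$, almost surely,*

*(a) $\inf_i i^3|m_i-\mu^*|>0$;*

*(b) $\sum_{i\le n}w_i(m_i-\mu^*)^2\ge\sigma^2\sum_{i\le n}w_i/i-o(\log n)$.*

*Proof.* Fix $P_0$ and write $dP_\theta=e^{\theta x-\psi(\theta)}dP_0$. Then $\mu^*=\psi'(\theta)$ and $\sigma^2=\psi''(\theta)>0$.

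(a) Let $\Theta$ be a compact interval, and let $p_\theta$ be the density of $(X_1,\ldots,X_{i-1})$ with respect to $P_0^{i-1}$. Since $|\partial_\theta\log p_\theta|\le i$, comparison with a grid of mesh $1/i$ shows that $\sup_\Theta p_\theta$ has integral $O(i)$. For each sample, the set $\{\theta\in\Theta:|m_i-\psi'(\theta)|\le s\}$ has measure $O(s)$. Hence
$$\int_\Theta P_\theta(|m_i-\mu^*|\le s)\,d\theta=O(is).$$
Take $s=0$ and $s=i^{-3}$, and apply the Borel–Cantelli lemma.

(b) Give $\theta$ the prior density proportional to $\exp\{\theta\psi'(0)-\psi(\theta)\}$. This density is positive, so it suffices to prove the claim almost surely under the joint law of $\theta$ and the data. Set
$$\hat\mu_i=\{\psi'(0)+X_1+\cdots+X_{i-1}\}/i,\qquad e_i=\hat\mu_i-\mu^*.$$
Given $\mathcal F_{i-1}$, the posterior density is proportional to $\exp[i\{\theta\hat\mu_i-\psi(\theta)\}]$. It has exponential tails, because $\hat\mu_i$ is interior to the convex hull of the support of $P_0$. Integration by parts gives
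$$\mathbb E[e_i\mid\mathcal F_{i-1}]=0,\qquad s_i:=\mathbb E[e_i^2\mid\mathcal F_{i-1}]=\frac{\mathbb E[\sigma^2\mid\mathcal F_{i-1}]}{i}\le\frac1{4i}.$$
The infinite sample determines $\sigma^2$, so $is_i\to\sigma^2$ almost surely by martingale convergence. Conditioning on $\theta$ gives $\|e_i\|_4=O(i^{-1/2})$.

Let $Y_i=w_i(e_i^2-s_i)$. For $i\le j$, write $e_i=(\hat\mu_i-\hat\mu_j)+e_j$. Since $\mathbb E[Y_j\mid\mathcal F_{j-1}]=0$, Hölder's inequality yields
$$\mathbb E[Y_iY_j]=\mathbb E\big[w_i\{2(\hat\mu_i-\hat\mu_j)e_j+e_j^2\}Y_j\big]=O(i^{-1/2}j^{-3/2}).$$
Thus $\mathbb E(\sum_{i\le n}Y_i)^2=O(\log n)$.

Next let $u_i=m_i-\hat\mu_i$ and $Z_i=\sum_{j\le i}w_ju_j^2$. For a given $n$, define the predictable variables $t_i=w_iu_i\mathbf 1\{Z_i\le9\log n\}$, and let $T_n=\sum_{i\le n}t_ie_i$. The same decomposition of $e_i$, followed by Hardy's inequality, gives
$$\mathbb ET_n^2=\mathbb E\sum_{i,j\le n}t_it_js_{i\vee j}\le\mathbb E\sum_{i,j\le n}\frac{|t_it_j|}{4(i\vee j)}\le\mathbb E\sum_{i\le n}t_i^2\le9\log n.$$

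By Chebyshev's inequality and Borel–Cantelli, both $\sum_{i\le n}Y_i$ and $T_n$ are almost surely $o(\log n)$ along $n_k=\lceil\exp(k^2)\rceil$. Along this sequence,
$$\sum_{i\le n}w_ie_i^2=\sigma^2\sum_{i\le n}w_i/i+o(\log n),$$
which is eventually at most $\log n$.

If $Z_n\le9\log n$, then $\sum w_i(u_i+e_i)^2\ge\sum w_ie_i^2+2T_n$. Otherwise the triangle inequality gives $\sum w_i(u_i+e_i)^2\ge4\log n$. This proves (b) along $(n_k)$. Monotonicity of the sums and $\log n_{k+1}\sim\log n_k$ extend it to all $n$. ∎

### A.3 Proof of Theorem 1

Define
$$\eta_i=\min\Big\{2,\frac{\sigma^2}{v_i}\Big\}\in[4\sigma^2,2],\qquad a_n=\frac1{\log n}\sum_{i\le n}\frac{\eta_i^2}{i},\qquad b_n=\frac1n\sum_{i\le n}g(\eta_i).$$
Ratios with denominator zero are read as $+\infty$, and $g$ is extended to $\mathbb R$ by the same formula.

Write $\langle x\rangle_N=(\log N)^{-1}\sum_{3\le n\le N}x_n/n$ for the logarithmic average. Exchanging sums shows that a bounded sequence and its Cesàro means have the same logarithmic average, up to $o(1)$. By Cauchy–Schwarz,
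$$\langle b\rangle_N\le g(\sqrt{a_N})+o(1).\tag{4}$$

Fix a rational $t>0$ and a small rational $\epsilon>0$ with $[\mu^*-\epsilon,\mu^*+\epsilon]\subset U$. We work on a probability-one event on which the statements below hold for all such pairs. Put
$$z_i=\min(d_i^2,\epsilon^2),\qquad A_n=\sigma^{-2}\sum_{i\le n}\eta_i^2z_i,\qquad J_n=[\mu^*-t\rho_n,\mu^*+t\rho_n].$$

*1. Accumulated error.* Let $m_i'$ be the projection of $m_i$ onto $[\bar X_{i-1}-i^{-1/4},\bar X_{i-1}+i^{-1/4}]$. Let $w_i=\frac14\min\{2,\hat\sigma_{i-1}^2/v_i\}^2$, where $\hat\sigma_{i-1}^2$ is the sample variance. Values at $i=1$ are arbitrary. Neither sequence depends on $P$.

Almost surely, $4w_i/\eta_i^2\to1$. The projection interval eventually contains $\mu^*$, so $(m_i'-\mu^*)^2\le z_i$ for large $i$. Lemma 2(b) gives, for almost every $P$,
$$A_n\ge\{a_n-o(1)\}\log n.\tag{5}$$
Fix such a $P$ for which Lemma 2(a) also holds for $(m_i)$.

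*2. Removing the fluctuations.* Let $q(\lambda)=\sigma^2\lambda^2/\{2(1+|\lambda|)\}$. For $\mu\in U$ the admissible stakes are bounded, so $q(\lambda)\ge\lambda^2/K$. The inequality $\log(1+y)\le y-y^2/\{2(1+|y|)\}$ gives $M(\lambda,\mu)\le-\lambda\delta-q(\lambda)$. Define
$$h_i(\mu)=-\lambda_i(\mu)\delta-(1-\epsilon)q(\lambda_i(\mu)),\qquad D_k(\mu)=L_k(\mu)-\sum_{i\le k}h_i(\mu).$$
The $i$th increment of $L_k(\mu)$ is at most $|\lambda_i(\mu)|/(1-c)$ in absolute value. By Hoeffding's lemma, $\exp\{pD_k(\mu)\}$ is a supermartingale for some $p=p(\epsilon)>0$ and all $\mu\in U$. Hence
$$P\Big(\sup_kD_k(\mu)>x\Big)\le e^{-px}.$$
In particular, $\sup_kD_k(\mu)<\infty$ for every rational $\mu\in U$.

For large $n$, the sets $B_n=\{\mu\in J_n:\sup_kD_k(\mu)>\sqrt{\log n}\}$ decrease. By Fubini's theorem, $\mathbb E|B_n|/\rho_n\le2te^{-p\sqrt{\log n}}$, which is summable along $n=2^j$. Therefore $|B_n|=o(\rho_n)$ almost surely.

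*3. Three bounds on the drift.* We claim that, for $|\delta|\le\epsilon$,
$$2\sigma^2h_i(\mu)\le K_\epsilon\delta^2-(1-K\epsilon)\eta_i^2z_i,\tag{6}$$
$$2\sigma^2h_i(\mu)\le(1+K\epsilon)\delta^2,\tag{7}$$
$$2\sigma^2h_i(\mu)\le\{g(\eta_i)+K\epsilon\}\delta^2+z_i/\epsilon^2.\tag{8}$$

For (6), write $\lambda=\lambda_i(\mu)$ and $y=\min(|d_i-\delta|,\epsilon)$. Lemma 1(a) and $v_i\le\sigma^2/\eta_i$ give $|\lambda|\ge y/(\sigma^2/\eta_i+2y/c)$. Since $q$ increases with $|\lambda|$,
$$2\sigma^2q(\lambda)\ge(1-K\epsilon)\eta_i^2y^2.$$
From $\sqrt{z_i}\le y+|\delta|$ we get $y^2\ge(1-\epsilon)z_i-\delta^2/\epsilon$. Together with $|\lambda\delta|\le\epsilon q(\lambda)+K_\epsilon\delta^2$, this proves (6).

For (7) and (8) we may assume $h_i(\mu)>0$. Then $\lambda=-s\delta/\sigma^2$ with $0<s\le K$, and
$$2\sigma^2h_i(\mu)\le\{g(s)+K\epsilon\}\delta^2\le\{g(s\wedge2)+K\epsilon\}\delta^2.$$
As $g\le1$, this proves (7).

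If $|d_i|\le\epsilon|\delta|$, Lemma 1(a) gives $s=(1-d_i/\delta)\sigma^2/\tilde v$ with $|\tilde v-v_i|\le K\epsilon$. The map $v\mapsto\min(2,\sigma^2/v)$ is Lipschitz, so $|s\wedge2-\eta_i|\le K\epsilon$ and (8) follows. If $|d_i|>\epsilon|\delta|$, then $\delta^2\le z_i/\epsilon^2$, and (8) follows from (7).

*4. A necessary condition for a narrow set.* Let $n'=\lfloor n/\log n\rfloor$, and note that $a_{n'}=a_n+o(1)$. The following bounds are uniform over $\mu\in J_n\setminus B_n$.

For $k\le n^{1/20}$, Lemmas 1(b) and 2(a) give
$$|L_k(\mu)-L_k(\mu^*)|\le K|\delta|\sum_{i\le k}d_i^{-2}=O(\rho_nn^{7/20})\to0.$$
On $\Omega_\alpha$, for large $n$, no such $\mu$ is rejected at these times.

For $n^{1/20}<k\le n'$, (6) and $n'\delta^2=O(1)$ give
$$2L_k(\mu)\le-(1-K\epsilon)A_k+o(\log n).$$
This is negative for large $n$, by (5) and $\eta_i\ge4\sigma^2$.

For $n'<k\le n$, use (6) up to time $n'$, and afterwards either of the nonnegative bounds (7) and (8). This gives
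$$\frac{2L_k(\mu)}{\log n}\le-(1-K\epsilon)\frac{A_{n'}}{\log n}+G_n+o(1),$$
where
$$G_n=\min\big\{(1+K\epsilon)t^2,\ (b_n+K\epsilon)t^2+K_\epsilon x_n\big\},\qquad x_n=\frac{A_n-A_{n'}}{\log n}.$$

If the right-hand side is at most $\gamma$, then $C_{\alpha_n,n}$ contains $J_n\setminus B_n$, and so $R_n\ge t^2-o(1)$. On $\Omega_\alpha$ the same holds for the running intersection. The rest of the proof uses only this implication, so it applies equally to $\bar R_n$ on $\Omega_\alpha$.

Let $\mathcal N$ be any infinite, possibly random, set of times along which $\limsup R_n<t^2$. We have shown that
$$\gamma+(1-K\epsilon)\frac{A_{n'}}{\log n}\le G_n+o(1)\quad\text{along }\mathcal N.\tag{9}$$
In particular, $A_{n'}=O(\log n)$ along $\mathcal N$. Using (5) and letting $\epsilon\to0$, we also get $\limsup_{\mathcal N}(a_n+\gamma)\le t^2$. Applying this to subsequences on which $R_n$ and $a_n$ converge yields
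$$\liminf_{n\to\infty}(R_n-a_n)\ge\gamma.\tag{10}$$

*5. The average fraction is at least $\eta_*$.* Along $\mathcal N$ we have $\sum_{i\le n'}z_i\le KA_{n'}=O(\log n)$. Splitting the sum at $\log n$ and at $n'$ gives $\sum_{i\le n}z_i/i=O(\log\log n)$. Hence $\langle z\rangle_n\to0$ along $\mathcal N$.

Every law on $[0,1]$ satisfies $v_i\le m_i(1-m_i)\le\mu^*(1-\mu^*)+|d_i|$. Thus $\eta_i^2\ge\eta_{\rm B}^2-K\epsilon-z_i/\epsilon^2$. Averaging and letting $\epsilon\to0$ gives $\liminf_{\mathcal N}a_n\ge\eta_{\rm B}^2$.

Suppose now that $\mathcal E>0$. By (3), there is a rational $\mu$ with $0<|\delta|\le\epsilon$ and $\liminf_k2\sigma^2L_k(\mu)/(k\delta^2)\ge\mathcal E-\epsilon$. Since $\sup_kD_k(\mu)<\infty$, (8) gives
$$b_k\ge\mathcal E-K\epsilon-\frac1{\epsilon^2\delta^2k}\sum_{i\le k}z_i-o(1).$$
Take logarithmic averages along $\mathcal N$, use (4), and let $\epsilon\to0$. The result is $\liminf_{\mathcal N}g(\sqrt{a_n})\ge\mathcal E$. Since $g(s)=1-(1-s)^2$, in all cases
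$$\liminf_{n\in\mathcal N}\sqrt{a_n}\ge\eta_*.\tag{11}$$
If $\liminf_nR_n$ is finite, choose $\mathcal N$ attaining it. Then (10) and (11) prove the second bound of the theorem.

*6. The limit superior.* Suppose $\limsup_nR_n<t^2$, so that $\mathcal N$ may consist of all times. Then $A_n=O(\log n)$ and $(x_n)$ is bounded. An index $i$ belongs to $(n',n]$ only if $i\le n<i\log n$. Therefore
$$\sum_{3\le n\le N}\frac{A_n-A_{n'}}n\le A_N(1+\log\log N).$$
For any $\kappa\in(0,1)$, splitting at $N^\kappa$ gives $\langle x\rangle_N\le\kappa\sup_nx_n+o(1)$. Hence $\langle x\rangle_N\to0$.

Let $s=\liminf_n\sqrt{a_n}$. Take logarithmic averages in (9), using the second entry of $G_n$ together with (4) and (5):
$$\gamma+(1-K\epsilon)s^2\le\{g(\sqrt{a_N})+K\epsilon\}t^2+o(1).$$
Choose $N\to\infty$ with $\sqrt{a_N}\to s$, and let $\epsilon\to0$. Then $\gamma+s^2\le g(s)t^2$. Combined with (11), this forces $s\in[\eta_*,2)$ and
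$$t^2\ge\Phi_\gamma(s)\ge\Phi_\gamma(\eta_*\vee\zeta_\gamma).$$
This proves the first bound. ∎

### A.4 Proof of Theorem 2

(i) Sufficiency follows from Theorem 2 of [1], which gives
$$0\le M^*(\mu)-\frac1n\mathbb EL_n(\mu)\le\frac{2c}{(1-c)\min(\mu,1-\mu)}\cdot\frac1n\sum_{i\le n}\mathbb E\,\mathcal W_1(Q_i,P).$$

For necessity, choose $\mu_j\to\mu^*$ in $U\setminus\{\mu^*\}$ and define
$$\Delta(Q)=\sum_{j\ge1}2^{-j}\{M^*(\mu_j)-M(\lambda_Q(\mu_j),\mu_j)\}.$$
The terms in braces are nonnegative and uniformly bounded. Since $\mathbb EL_n(\mu)=\sum_{i\le n}\mathbb EM(\lambda_i(\mu),\mu)$, log-optimality implies $n^{-1}\sum_{i\le n}\mathbb E\Delta(Q_i)\to0$.

It suffices to show that $\Delta(Q^{(k)})\to0$ and $Q^{(k)}\to Q$ weakly force $Q=P$. Compactness then gives $\mathcal W_1(\cdot,P)\le\epsilon+K_\epsilon\Delta(\cdot)$ for every $\epsilon>0$.

By strict concavity of $M(\cdot,\mu_j)$, we have $\lambda_{Q^{(k)}}(\mu_j)\to\beta_j:=\lambda_P(\mu_j)$. Hence $\beta_j$ also maximises the objective of $Q$ at $\mu_j$. By Lemma 1(a), the $\beta_j$ are nonzero and tend to zero, so they are eventually interior. The two first-order conditions give
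$$\int\frac{Q(dx)}{1+\beta_j(x-\mu_j)}=1=\int\frac{P(dx)}{1+\beta_j(x-\mu_j)}.$$
The function $z\mapsto\int(1+zx)^{-1}(Q-P)(dx)$ is analytic on the unit disc. It vanishes at the nonzero points $\beta_j/(1-\beta_j\mu_j)\to0$, and is therefore identically zero. So $Q$ and $P$ have the same moments, and $Q=P$.

(ii) The variance is Lipschitz with respect to $\mathcal W_1$ on $[0,1]$, so $|\eta_i^2-1|\le K\mathcal W_1(Q_i,P)$. Cesàro convergence implies convergence of logarithmic averages. Part (i) therefore gives $a_n\to1$ in $L^1$, and (10) completes the proof. ∎

### A.5 Proof of Theorem 3

All limits are almost sure.

*1. Candidates away from $\mu^*$.* By the maximum theorem, $(Q,\mu)\mapsto\lambda_Q(\mu)$ is continuous wherever $Q$ is non-degenerate. Thus $\lambda_i\to\lambda_{Q_\infty}$ locally uniformly on $(0,1)$. For $\mu$ in a compact set, the log-factors are uniformly Lipschitz in $\lambda$ and $x$. The empirical distribution converges to $P$ in $\mathcal W_1$, so
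$$L_n(\mu)/n\to M(\lambda_{Q_\infty}(\mu),\mu)\quad\text{locally uniformly}.$$
By (3), $\mathcal E=g(\eta)$.

The log-factor is concave in $x$, so its mean under $P$ is at least its mean under $\mathrm{Ber}(\mu^*)$, and hence at least its mean under $Q_\infty$. The last quantity is the maximum of the objective of $Q_\infty$, which is positive for $\mu\ne\mu^*$. The limit above is therefore continuous and positive away from $\mu^*$.

Near zero, take $\mu\le\mu_0\le\mu^*/4$ and $\beta=\min(c,\mu^*/2)$. By Lemma 1(c), for all large $i$ the one-step factor is at least $1-c+\beta X_i/\mu_0$. Its logarithm has positive mean if $\mu_0$ is small. The finitely many earlier factors are at least $1-c$. Candidates near one are treated symmetrically. Hence, for every $r>0$,
$$\liminf_{n\to\infty}\ \inf_{|\delta|\ge r}L_n(\mu)/n>0.\tag{12}$$

*2. Accumulated squared error.* Let $\xi_i=X_i-\mu^*$ and $S_n=\sum_{i\le n}\xi_i$. Telescoping $S_i^2/i$ gives
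$$V_n:=\sum_{i=2}^n\frac{S_{i-1}^2}{i(i-1)}=\sum_{i=1}^n\frac{\xi_i^2}i+2\sum_{i=2}^n\frac{S_{i-1}\xi_i}i-\frac{S_n^2}n.$$
The first term is $\sigma^2\log n+O(1)$. The second is a martingale with predictable variation $O(V_n)$, and is therefore $o(V_n)+O(1)$. The third is $O(\log\log n)$. Thus $V_n\sim\sigma^2\log n$. With (2) and the law of the iterated logarithm,
$$\sum_{i\le n}d_i^2\sim\sigma^2\log n,\qquad\sum_{i\le n}|d_i|=O(\sqrt{n\log\log n}).\tag{13}$$

*3. Local expansion.* For a small fixed $r>0$, call $i$ *regular* if $v_i\ge\sigma^2/2$ and $|d_i|\le r$. This property is predictable and holds for all large $i$.

For regular $i$ and $|\delta|\le r$, Lemma 1(a) gives $|\lambda_i(\mu)|<c/2$. The bet then solves the first-order equation, whose $\lambda$-derivative is at least $\sigma^2/8$ in absolute value. By the implicit function theorem, the first three derivatives of $\lambda_i$ are bounded by $K$, and
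$$\lambda_i'(\mu)=-\frac{\int\{1+\lambda_i(\mu)(x-\mu)\}^{-2}\,Q_i(dx)}{\int(x-\mu)^2\{1+\lambda_i(\mu)(x-\mu)\}^{-2}\,Q_i(dx)}.$$
At $\mu=\mu^*$ we therefore have $\lambda_i=\{\eta/\sigma^2+o(1)\}d_i$ and $\lambda_i'\to-\eta/\sigma^2$.

Let $\ell_i(\mu)$ be the $i$th log-factor, and let $\tilde L_n$ be the sum of the $\ell_i$ over regular $i\le n$. At $\mu^*$,
$$\begin{aligned}\ell_i&=\lambda_i\xi_i-\tfrac12\lambda_i^2\xi_i^2+O(|\lambda_i|^3),\\ \ell_i'&=\lambda_i'\xi_i+O(|\lambda_i|),\\ \ell_i''&=\lambda_i''\xi_i-2\lambda_i'-(\lambda_i')^2\xi_i^2+O(|\lambda_i|).\end{aligned}$$
Sum these using (13). For the first and third lines, apply the martingale strong law, noting that $\ell_i$ has conditional variance $O(\lambda_i^2)$. For the second, apply the iterated-logarithm bound for bounded martingale differences. We obtain
$$\tilde L_n(\mu^*)\sim-\frac{\eta^2}2\log n,\qquad\tilde L_n'(\mu^*)=O(\sqrt{n\log\log n}),\qquad\tilde L_n''(\mu^*)\sim\frac{ng(\eta)}{\sigma^2}.$$
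Also $|\tilde L_n'''|\le Kn$ on $|\delta|\le r$. The difference $L_n-\tilde L_n$ is eventually a fixed finite sum, bounded on that interval. Taylor's theorem gives
$$\frac{2L_n(\mu^*+t\rho_n)}{\log n}\to g(\eta)t^2-\eta^2\quad\text{locally uniformly in }t.\tag{14}$$

*4. The set is an interval.* Each of the finitely many terms of $L_n-\tilde L_n$ is Lipschitz on either side of $\mu^*$, within a small neighbourhood. This follows from Lemma 1(b) unless $Q_i$ is the point mass at $\mu^*$. In that case $\lambda_i(\mu)$ is an endpoint of $I_{\mu,c}$ on each side, and the claim is immediate.

For some $r'>0$, all large $n$ and $|\delta|\le r'$, Step 3 gives
$$\operatorname{sign}(\delta)\,\tilde L_n'(\mu)\ge\frac{ng(\eta)|\delta|}{2\sigma^2}-O(\sqrt{n\log\log n}).$$
Put $t_0=\sqrt{\Phi_\gamma(\eta)}$. The right-hand side tends to infinity uniformly over $t_0\rho_n/2\le|\delta|\le r'$. After shrinking $r'$, it follows that $L_n$ is eventually continuous and strictly increasing in $|\delta|$ on each side of this region.

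The threshold is $\frac\gamma2\log n+\log(1/\alpha)$. By (14), $L_n$ is eventually below it for $|\delta|\le t_0\rho_n/2$. By (12), it is eventually above it for $|\delta|\ge r'$. There is thus exactly one crossing on each side, and (14) places these at $\delta=\pm\{t_0+o(1)\}\rho_n$. ∎

### A.6 Proofs of Proposition 4 and Corollary 5

*Proposition 4.* The MDP predictive is within $\kappa/(\kappa+n)$ of the empirical distribution in total variation, which gives (2) for both.

For BETEL ($\tau=0$) and two-point RETEL ($\tau=1$), let $\psi_n$ be the cumulant generating function of
$$H_n=\frac{n\,\mathbb P_n+\tau\,\mathrm{Ber}(1/2)}{n+\tau},$$
where $\mathbb P_n$ is the empirical distribution. Let $\theta_n(\mu)$ solve $\psi_n'(\theta)=\mu$. The pseudo-likelihood of [1] is proportional to
$$\exp\big[n\{\theta_n(\mu)\bar X_n-\psi_n(\theta_n(\mu))\}\big],$$
and is zero where no solution exists. The predictive $Q_{n+1}$ averages the tilt of $H_n$ by $\theta_n(\mu)$ over the pseudo-posterior. In particular, $m_{n+1}$ is the pseudo-posterior mean.

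The log pseudo-likelihood has derivative $n(\bar X_n-\mu)/\nu_n(\mu)$, where $\nu_n(\mu)=\psi_n''(\theta_n(\mu))\le1/4$. With prior density $\pi$, the variable $z=\sqrt n(\mu-\bar X_n)$ therefore has, on its support, pseudo-posterior density proportional to
$$\pi(\bar X_n+z/\sqrt n)\exp\Big\{-\int_0^z\frac{y\,dy}{\nu_n(\bar X_n+y/\sqrt n)}\Big\}.$$

Almost surely $H_n\to P$, so $\psi_n$ and its derivatives converge locally uniformly. Consequently, whenever $\mu_n\to\mu^*$, the tilt $\theta_n(\mu_n)$ eventually exists and tends to zero, and $\nu_n(\mu_n)\to\sigma^2$. The exponential factor thus converges to $\exp\{-z^2/(2\sigma^2)\}$ and is bounded by $\exp(-2z^2)$.

Outside a neighbourhood of $\mu^*$ on which $\pi$ is bounded, the contributions to the mass and first moment are exponentially small. Inside it, dominated convergence applies. Hence the mean of $z$ tends to zero, which is the first part of (2). Moreover, the pseudo-posterior concentrates on tilts near zero, which gives $Q_{n+1}\to P$. Theorem 3 with $\eta=1$ completes the proof. ∎

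*Corollary 5.* The modification leaves $m_i$ unchanged. If $P$ is not Bernoulli, then $m_i(1-m_i)-v_i$ has a positive limit, so $\omega_i$ converges to a constant. If $P$ is Bernoulli, both components of $Q_i^\eta$ converge to $P$. In either case (2) holds, with limiting variance $\sigma^2/(\eta\vee\eta_{\rm B})$.

Theorem 3 gives $\mathcal E=g(\eta\vee\eta_{\rm B})\ge e$ and the stated limit. The lower bound follows from Theorem 1, because $\Phi_\gamma$ increases on $(\zeta_\gamma,2)$. ∎
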